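# Low temperature dynamics samples the minima of the pure p-spin spherical model uniformly, up to a small displacement.

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We consider the pure $p$-spin spherical model with $p\ge3$, and Langevin dynamics started from a uniformly random point. We prove that, at fixed disorder, the configuration it reaches can be coupled with a uniformly chosen local minimum of the Hamiltonian so that the two lie within $\delta\sqrt N$, with probability tending to one. Here $\delta>0$ is arbitrary, provided the temperature is low enough and the time long enough, both independently of $N$. The same holds for every method that approaches the threshold with boundedly many gradient queries and rotationally invariant randomness. We also prove that the uniform measure on the minima has a concentration property and shows no disorder chaos in transport distance. The proof rests on the positivity of the constrained complexity of threshold states at small distances.

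## 1. Introduction.

Almost all the local minima of the pure $p$-spin spherical model lie at the threshold energy [2,3]. This is also the energy reached by a quench to low temperature [4,5]. The agreement of the two energies does not tell us *which* threshold states the dynamics visits.

The expected answer is that it visits all of them with equal probability. This is the mean field version of the hypothesis of Edwards [6]. It underlies the interpretation of the effective temperature of aging [7,8], and it is part of the accepted picture of the pure model [9].

The hypothesis can be read in two ways. The weaker reading says that the dynamical and the flat measure have the same entropy and the same macroscopic observables. This leaves open that the two measures live in distant parts of the phase space, or that different protocols select distant families of states. It does not even imply that the dynamics comes near a true minimum. The stronger reading says that, in a single sample, the two measures are close in transport distance. We prove the stronger one.

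For this we need geometrical information. Cavagna, Giardina and Parisi [1] computed the annealed complexity $\Sigma_c$ of the states at a given overlap with a reference state. At the threshold they found that it is positive at small distances, and vanishes as the fifth power of the overlap deficit. Franz and Virasoro [8] invoked this absence of a gap in their quasi-equilibrium picture of aging, and the computation was later refined with replicas [10].

We show that a small jump from a threshold state to a neighbouring one leaves no trace, at the exponential scale, on the landscape seen from either end. Two such jumps carry the flat measure onto the output of a Lipschitz algorithm. Two such jumps also carry the dynamical measure onto the output of the same algorithm.

The closest rigorous results known to us are the counting of minima [2,3] and the asymptotic energy of the dynamics [5], both of which we use. Sampling in transport distance has mostly been studied for Gibbs measures. Stochastic localization succeeds in a range of temperatures above the dynamical transition [11]. Shattering implies disorder chaos and the failure of stable samplers [12]. The minima considered here lie at the border of the shattered phase.

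We also use several known ideas: quiet planting [13], overlap concentration by a weak side channel [14], the replica symmetric potential of tensor inference [15], and Subag's use of many nearly orthogonal replicas [16]. The response fields of dynamical field theory let us adapt them to observations of the gradient. Standard Gaussian inequalities are taken from [17].

Section 2 states the results. Section 3 gives a bound for planted disorder, which is proved in Appendix A. Section 4 treats the constrained complexity and the jumps. Section 5 shows that both the dynamical and the flat measure are spread over enough states, and Section 6 constructs the transport. Section 7 lists some open questions.

## 2. The model and the results.

Fix $p\ge3$ and let $S=\{x\in\mathbb R^N:|x|^2=N\}$. Let $J$ be a standard Gaussian vector in the Euclidean space of symmetric $p$-tensors, and put

$$H(x)=H_J(x)=N^{-(p-1)/2}\langle J,x^{\otimes p}\rangle .$$

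The threshold energy and the threshold complexity are

$$E=-2\sqrt{\frac{p-1}{p}},\qquad \Sigma=\frac12\log(p-1)-\frac{p-2}{p}.$$

The approximate threshold states form the set

$$\mathcal T_\eta=\{x\in S:\ |\nabla H(x)-pEx|\le\eta\sqrt N\}.$$

By homogeneity, this condition controls both the energy and the tangential gradient. We denote by $\mathcal M$ the set of all local minima of $H$ on $S$. We write *whp* for "with probability tending to one as $N\to\infty$".

A *scheme* is a recursion

$$y_k=\nabla H\Big(\sum_{j<k}a_{kj}y_j\Big)+w_k,\qquad k=1,\dots,n, \tag{2.1}$$

with output $\sum_j b_jy_j$. The $w_k$ are independent standard Gaussian vectors. The number $n$ and the deterministic coefficients are bounded in $N$. A *gradient method* is a random point $x\in S$ that, for every $\varepsilon>0$, is whp within $\varepsilon\sqrt N$ of the output of some scheme run on the same $H$.

A query at the origin gives pure noise, while rescaling a query makes its noise negligible. Overlaps between the $y_k$ concentrate, by the Poincaré inequality. Hence coefficients that depend continuously on these overlaps are also allowed.

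In particular, consider the Langevin dynamics

$$dx_t=-\Big(\beta P^\perp_{x_t}\nabla H(x_t)+\frac{N-1}{2N}x_t\Big)dt+P^\perp_{x_t}dB_t,\qquad x_0\text{ uniform on }S. \tag{2.2}$$

At any fixed time it is a gradient method. Indeed, its martingale part is $B_t+o(\sqrt N)$, and whp its drift is locally Lipschitz with constants independent of $N$. So the Euler approximation converges uniformly in $N$.

**Theorem 1.** *For every $\delta>0$ there is $\eta>0$ with the following property. Let $x$ be a gradient method with $x\in\mathcal T_\eta$ whp. Then $x$ can be coupled with a point $m$, uniformly distributed on $\mathcal M$ given $J$, so that $|x-m|\le\delta\sqrt N$ whp. This applies to $x_T$ in (2.2), for all fixed $\beta\ge\beta_0(p,\delta)$ and $T\ge T_0(p,\delta,\beta)$.*

**Theorem 2.** *For every $\delta>0$ there are $c>0$ and $\rho<1$ such that:*

*(a) whp, for every $A\subset\mathcal M$ with $|A|\ge e^{-cN}|\mathcal M|$, all but a fraction $o(1)$ of the minima lie within $\delta\sqrt N$ of $A$;*

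*(b) for two jointly Gaussian copies of the disorder with correlation at least $\rho$, the uniform measures on their minima can be coupled at distance at most $\delta\sqrt N$ whp.*

We use the following known facts.

- **(F1)** The injective norm $\|J\|$ is at most $C\sqrt N$, with Gaussian tails beyond this value. It controls all derivatives of $H$.
- **(F2)** For every $\eta$, the dynamics (2.2) satisfies $x_T\in\mathcal T_\eta$ whp, if $\beta$ and then $T$ are large enough [5, Theorems 1.1 and 1.7, Corollary 1.8].
- **(F3)** For all $\kappa,\eta>0$ there is $c>0$ such that whp $|\mathcal M|\ge e^{N(\Sigma-\kappa)}$ and $|\mathcal M\setminus\mathcal T_\eta|\le e^{-cN}|\mathcal M|$. This follows from the first moments at fixed index in [2] together with [3, Corollary 2].
- **(F4)** The expected number of pairs of critical points with energy densities in $(E-\eta,E+\eta)$ and overlap in $(q_0,1)$ has exponential rate at most $\Sigma+\sup_{q_0<q<1}\Sigma_c(q)+o_\eta(1)$ [3, Theorem 5]. The function $\Sigma_c$ is written in (4.2).

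**Conventions.** Every standard Gaussian measure is denoted by $\gamma$. Densities on $S$ refer to the uniform probability measure. We pass freely to subsequences along which concentrated quantities converge. We say that a law *has density at most $f$ whp* if this bound holds after restriction to an event of high probability. We often use the fact that a likelihood ratio is whp at least $e^{-\sqrt N}$ under the law in its numerator.

**Lemma 1.** *A law that has density at most $e^{\kappa N}$ whp with respect to $\gamma$ can be coupled with $\gamma$ at distance at most $3\sqrt{\kappa N}$ whp.*

*Proof.* Let $A^r$ be the $r$-neighbourhood of a set $A$, with $r=3\sqrt{\kappa N}$. If $\gamma(A)\le e^{-2\kappa N}$, then $A$ has probability $o(1)$ under the given law. Otherwise $\gamma(A)(1-\gamma(A^r))\le e^{-r^2/4}$ gives $\gamma(A^r)=1-o(1)$. Strassen's theorem concludes the proof. ∎

For $v\in S$, the *rest of $J$ at $v$* is its orthogonal projection on the subspace $R_v=\{J:\nabla H_J(v)=0\}$. It is a list of tensors on $v^\perp$, of degrees $2,\dots,p$. The complementary projection is determined by $\nabla H(v)$.

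Let $\Pi_1$ be the law of $(J,v)$ when $v$ is uniform, $\nabla H(v)=pEv$, and the rest is standard Gaussian. For $\tau<1$ put $\sigma=\sqrt{1-\tau^2}$. Let $\Pi_\tau$ be the law of $(\tau J+\sigma G,v)$, where $(J,v)\sim\Pi_1$ and $G\sim\gamma$ is independent.

We call $(J,v)$ *$\varepsilon$-close* to $\Pi_\tau$ if there is $J'$ with $(J',v)\sim\Pi_\tau$ and $|J-J'|\le\varepsilon\sqrt N$ whp, in Euclidean norm. Closeness to $\gamma$ is defined in the same way.

## 3. Planted disorder.

In this Section $J$ is a finite list of symmetric tensors of degrees $k_i\in\{1,\dots,p\}$, correlated with a hidden matrix $X\in\mathbb R^{N\times n}$. We write $(U,V)=U^TV/N$. For $\mathbf X=(X,W)\in\mathbb R^{N\times(n+m)}$ put

$$T(\mathbf X)=\big(N^{-(k_i-1)/2}\,\mathbf X^{\otimes k_i}T_i\big)_i,\qquad \Xi(\mathbf r)=\sum_i\langle T_i,\mathbf r^{\otimes k_i}T_i\rangle .$$

The $T_i$ are fixed symmetric tensors on $\mathbb R^{n+m}$, chosen so that $T$ is affine in $W$. Thus $\langle T(\mathbf X),T(\mathbf X')\rangle=N\,\Xi((\mathbf X,\mathbf X'))$.

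The gradient $\Xi'$ maps positive semidefinite matrices to positive semidefinite matrices, and it preserves their order. Its lower right block depends only on the upper left block $r$ of its argument. We call this block $A(r)$.

Define $g_J(X)$ by $\langle J,T(X,W)\rangle=\langle J,T(X,0)\rangle+W\cdot g_J(X)$. We consider joint densities, with respect to $\gamma(dJ)\,dX$, of the form

$$\exp\Big\{\langle J,T(X,0)\rangle-\tfrac12|W|^2-V_N((X,X))\Big\},\qquad W=X\Lambda-g_J(X). \tag{3.1}$$

Two types are needed.

- *Type I.* Here $X=(y_1,\dots,y_n)$ is a scheme, $\Lambda=I$, and $W=(w_1,\dots,w_n)$. The list consists of the disorder and of the vector $Y=Xb+\xi$, with $\xi\sim\gamma$ independent.
- *Type II.* Here $V_N$ makes $X$ standard Gaussian. The matrix $\Lambda$ is chosen so that $W=0$ when $J=T(X,0)$ and $(X,X)=I$.

Put $\mathbf Q=\lim(\mathbf X,\mathbf X)-\mathrm{diag}(0,I)$, and let $Q\succ0$ be its upper left block. For type II one has $\mathbf Q=\mathrm{diag}(I,-(I+A(I))^{-1})$.

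Let $Z_t$ be the density of $J^t=\sqrt t\,J+\sqrt{1-t}\,G$ with respect to $\gamma$, and let $D_N(t)=N^{-1}\mathbb E\log Z_t(J^t)$. Finally, put

$$\Psi_t(\mathbf q)=\tfrac12\Big[t\,\Xi(\mathbf q)+\mathrm{tr}\,\mathbf Q^{-1}\mathbf q+\log\det(I-\mathbf Q^{-1}\mathbf q)\Big].$$

**Proposition 2.** *The matrix $\mathbf Q$ is invertible, and the lower right block of $\mathbf Q^{-1}$ is $-I-A(Q)$. Fix $t\in(0,1]$. Along a subsequence, $N^{-1}\log Z_t(J^t)$ converges in probability to $D(t)=\lim D_N(t)$. There is a random matrix $\mathbf q\succeq0$, with upper left block $q\prec Q$, such that almost surely*

$$(\mathbf Q-\mathbf q)^{-1}=\mathbf Q^{-1}+t\,\Xi'(\mathbf q),\qquad D(t)\le\Psi_t(\mathbf q). \tag{3.2}$$

*Moreover, there are equi-Lipschitz nondecreasing functions $\hat D_N=D_N+o(1)$ with $\hat D_N'(t)\to\frac12\mathbb E\,\Xi(\mathbf q)$ for $t<1$.*

The equation in (3.2) says that $\mathbf q$ is a stationary point of $\Psi_t$.

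Let $0\preceq\mathbf h\preceq t\,\Xi'(\mathbf q)$. The matrix $\mathbf Q^{-1}+\mathbf h$ has at least $n$ positive eigenvalues, and its lower right block is negative definite. It is therefore invertible, and the map

$$\mathbf q(\mathbf h)=\mathbf Q-(\mathbf Q^{-1}+\mathbf h)^{-1}$$

preserves order. The eigenvalues $z_i$ of $\mathbf Q\mathbf h$ are real, and by continuity from $\mathbf h=0$ they exceed $-1$.

We have $\mathrm{tr}\,\mathbf Q^{-1}\mathbf q(\mathbf h)=\sum z_i/(1+z_i)$ and $\mathrm{tr}\,\mathbf h\,\mathbf q(\mathbf h)=\sum z_i^2/(1+z_i)$. The logarithm in $\Psi_t$ equals $-\sum\log(1+z_i)$. Hence

$$t\,\Xi(\mathbf q(\mathbf h))\le\frac1k\mathrm{tr}\,\mathbf h\,\mathbf q(\mathbf h)\quad\Longrightarrow\quad\Psi_t(\mathbf q(\mathbf h))\le-\sum_i s_k(z_i), \tag{3.3}$$

where

$$s_k(z)=\int_0^z\frac{y(k-2-y)}{2k(1+y)^2}\,dy .$$

Note that $s_p\ge0$ on $(-1,p-2]$ and that $s_p(p-2)=\Sigma$.

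A *finite model* $(P,K)$ is defined by a uniformly random orthonormal frame of bounded size, and by the following law of $J$ in orthonormal coordinates.

- The components with all indices in the frame equal $\sqrt N P$.
- Those with one index outside the frame form independent centred Gaussian rows of covariance $K$, one row for each outside direction.
- All other components are independent standard Gaussians.

If $0\prec K\preceq I$, a type II model realizes $(P,K)$ up to $o(\sqrt N)$. One takes $T(X,0)$ given by $P$, and $g_J$ given by a square root of $K^{-1}-I$. A singular $K$ is approximated by $(1-\zeta^2)K+\zeta^2I$, with an error $O(\zeta\sqrt N)$.

**Lemma 3 (erasure).** *For every $\tau<1$ there is $\varepsilon>0$, independent of the size of the frame, with the following property. Suppose that a finite model has degrees in $\{2,\dots,p\}$, has $K\preceq I$, and is $\varepsilon$-close to $\gamma$. Then $\tau J+\sigma G$ is $o(1)$-close to $\gamma$.*

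*Proof.* It is enough to treat a type II model that is $2\varepsilon$-close to $\gamma$. Let $t_1=(1+\tau^2)/2$. By the Cameron–Martin formula, $D(t_1)\le2\varepsilon^2/(1-t_1)$.

Put $\mathbf h=t\,\Xi'(\mathbf q)$. Euler's identity gives $2t\,\Xi\le\mathrm{tr}\,\mathbf h\mathbf q\le p\,\Xi$. Comparing derivatives shows that $-s_2(z)\le\frac1{12}(z^2/(1+z))^{3/2}$. So (3.3) gives $D(t)\le\frac1{12}(p\,\Xi(\mathbf q))^{3/2}$ almost surely, and therefore

$$\liminf\hat D_N'(t)\ge\frac{(12D(t))^{2/3}}{2p}.$$

If $D(\tau^2)>0$, Fatou's lemma and integration give $D(t_1)^{1/3}\ge(t_1-\tau^2)/2p$. This is impossible for small $\varepsilon$. Hence $D(\tau^2)=0$, and Talagrand's transport inequality gives the claim. ∎

The lemma says that a fixed amount of noise removes a weak signal completely. This exactness is needed in Section 6.

## 4. The constrained complexity at the threshold.

Let $x,u\in S$ have overlap $q$, and put $d=1-q^2$. Condition $J$ on $\nabla H(x)=pEx$ and $\nabla H(u)=pEu$. Define

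$$b_k=\binom pk(1-d)^{p-k}d^k,\qquad B=\sum_{k\ge2}kb_k,\qquad \nu(r)=\frac1B\sum_{k\ge2}b_kr^k .$$

Up to $o(\sqrt N)$, the rest at $x$ is a finite model. Its frame is the direction of $u$ orthogonal to $x$, and it has $K=I-e^0e^{0T}$, with

$$e^0_k=\sqrt{kb_k/B},\qquad P^0_k=-\sqrt{b_k/B}\,(\alpha+\beta k),\qquad k=2,\dots,p.$$

The multipliers $\alpha,\beta$ are fixed by the two constraints in the plane of $x$ and $u$:

$$\alpha\nu(1)+\beta=\frac{|E|(1-q^p)}{\sqrt B},\qquad \alpha+\beta+\beta\nu''(1)=\frac{p|E|d}{\sqrt B}=2\sqrt{\nu''(1)}. \tag{4.1}$$

The constrained complexity of [1], with both energies at the threshold, is

$$\Sigma_c(q)=1+\tfrac12\log\nu''(1)-\tfrac12|P^0|^2 . \tag{4.2}$$

Here $\nu''(1)=(p-1)d/(1-q^{2p-2})$. The norm of $P^0$ is found by inverting the covariance of the energies and of the in-plane derivatives at the two points:

$$|P^0|^2=E^2\Big(1-\frac{2(q^p-q^{2p-2})}{1-q^{2p-2}+(p-1)q^{p-2}d}\Big).$$

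With $q=e^{-h}$, $m=p-1$ and $\lambda=\sinh(mh)/(m\sinh h)$, we obtain

$$\Sigma_c=\Big[\frac{\lambda-1}{\lambda+1}-\frac{\log\lambda}2\Big]+\Big[\frac{(m-1)h}2-\frac{2m}{m+1}\,\frac{\cosh mh-\cosh h}{\sinh mh+m\sinh h}\Big].$$

The first bracket is $O(h^6)$. Expanding the second recovers the fifth power law of [1]:

$$\Sigma_c=\frac{p^2(p-2)^3}{1440}h^5+O(h^6). \tag{4.3}$$

In the next lemma we allow one additional tensor of degree two. Its entries in $P^0$ and $e^0$ are zero.

**Lemma 4.** *Fix $q$ sufficiently close to $1$. Consider a finite model with one hidden vector and $K=I-ee^T+ff^T$, where $|e|\le1$ and $(P,e,f)$ is sufficiently close to $(P^0,e^0,0)$. This model is $o(1)$-close to $\gamma$. If $|e|<1$, it has a type II realization with $D(1)=0$.*

*Proof.* By approximation we may assume $|e|<1$. We realize $ff^T$ by a second hidden Gaussian vector, and $ee^T$ by one column $W$. After rescaling that column, $\mathbf Q=\mathrm{diag}(1,-\iota)$ with $\iota=\mathrm{diag}(-1,1)$. By Proposition 2, it suffices to show that $\Psi_1\le0$ at every stationary point

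$$\mathbf q=\begin{pmatrix}r&c^T\\c&\hat q\end{pmatrix},\qquad 0\le r<1 .$$

• *Reduction to one variable.* Put

$$M=\mathrm{diag}(r^{k_i-1}),\qquad v_i=\sqrt{k_i}\,P_ir^{k_i-1},\qquad U=\sum_iP_i^2r^{k_i}.$$

Let $M'=dM/dr$, and let $O$ be the matrix with columns $f,e$. With $\mathsf B=\iota-O^TMO$ and $R=\hat q+cc^T/(1-r)$, we have

$$2\Psi_1=U+r+\log(1-r)+2v^TOc+c^T\Big(O^TM'O+\frac{\mathsf B}{1-r}\Big)c-\mathrm{tr}\,\mathsf BR+\log\det(I+\iota R).$$

Stationarity in $R$ and $c$ reduces this to

$$F(r)=\log\vartheta+r-e^TMe+f^TMf+U-v^T(I+YM')^{-1}Yv, \tag{4.4}$$

where

$$\vartheta=\frac{1-r}{(1+f^TMf)(1-e^TMe)+(e^TMf)^2}\in(0,1],\qquad Y=(1-r)O\mathsf B^{-1}O^T .$$

Inverting $\mathsf B$ shows that $\|Y-\vartheta\,ee^T\|\le C\vartheta|f|^2$, uniformly in $r$. In particular $I+YM'$ is invertible. For all parameters, $F(0)=F'(0)=0$.

• *The unperturbed model.* Define $\chi(r)$ by $\nu'=r-(1-r)\chi$. At $(P^0,e^0,0)$, formula (4.4) becomes

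$$F_0=-\log(1+\chi)+(1-r)\chi+\beta^2r\chi+\alpha^2\nu-\frac{(\alpha\nu'-\beta\chi)^2}{\nu''+1+\chi}.$$

By (4.1) and (4.2), $F_0(1)=-2\Sigma_c$.

To expand in $d$, let $\psi(s)=(1-ds)^{p/2-1}=1-as+bs^2+O(d^3)$ and $\chi_1=\chi(1)$. Then $\nu''(r)=(1+\chi_1)\psi(1-r)^2$. The second equation in (4.1) lets us write

$$\beta=\frac{1-\epsilon}{\sqrt{1+\chi_1}},\qquad \alpha+\beta=(1+\epsilon)\sqrt{1+\chi_1}.$$

The first equation then reads

$$\epsilon\,\big[(2+\chi_1)\nu(1)-1\big]=(1+\chi_1)\int_0^1(\psi-\psi^2-\chi_1s\psi^2)\,ds .$$

The bracket is $a/6+O(d^2)$, and the right side is $a(a^2-b)/36+O(d^4)$. So $\epsilon$ is analytic in $d$, and

$$\epsilon=\frac{a^2-b}6+O(d^3)=\frac{p(p-2)}{48}d^2+O(d^3).$$

Put $z=\alpha/\beta=a+O(d^2)$. Then $\beta^2=(1-\epsilon^2)/(1+z)$ and $\chi=zr+\Delta$, where

$$\Delta(r)=-2\epsilon r-(a^2-4\epsilon)r(1-r)+O(d^3).$$

On substitution, the terms of order $d$, $d^2$ and $d^3$ cancel, and

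$$F_0=z^4\Big[\frac{r^4}4-\frac{r^3}3-\frac{r^2(1-r)^2}2\Big]-z^2\int_0^r(1-s)\Delta(s)\,ds+O(d^5).$$

Carrying out the integral gives

$$F_0(r)/r^2=-a^2\epsilon\,(1-r)^2+\mathcal R(r).$$

By analyticity in $(r,d)$, the remainder $\mathcal R$ is $O(d^5)$ in $C^1[0,1]$. By (4.3), $\mathcal R(1)=-2\Sigma_c\le-c\,d^5$. Hence $\mathcal R<0$ on a neighbourhood of $1$ that does not depend on $d$. Outside this neighbourhood the first term, of order $d^4$, dominates. So $F_0/r^2<0$ on $[0,1]$ when $d$ is small.

• *The perturbation.* Fix such a $d$. On any interval $[0,r_1]$ with $r_1<1$, we have $F\to F_0$ in $C^2$. So $F\le0$ there for a small perturbation.

For $r\ge r_1$ we use $\vartheta\le(1-r)/(|e|^2-e^TMe)\le1/\nu''(1)+o(1)$. Here $o(1)$ vanishes as $r_1\to1$ and the perturbation tends to zero. By the second equation in (4.1),

$$F\le\log\vartheta+|P^0|^2-\frac{4\nu''(1)\vartheta}{1+\nu''(1)\vartheta}+o(1).$$

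The main term is nondecreasing in $\vartheta$. Therefore $F\le-2\Sigma_c+o(1)<0$. ∎

**The jump.** Fix $q$ as in Lemma 4. Given $(J,x)$, draw $u\in S$ with density proportional to $\exp\{q\,x\cdot u/(1-q^2)\}$. Its overlap with $x$ tends to $q$. Let $w$ be the component of $u$ orthogonal to $x$, and let $g$ be the component of $\nabla H(x)$ orthogonal to $x$ and $w$. Define

$$J^\sharp=J+J_a+J_b .$$

Here $J_a$ is the multiple of $\mathrm{Sym}(x^{\otimes(p-3)}\otimes w^{\otimes2}\otimes g)$ whose gradient at $u$ is $-(x\cdot u/N)^{p-1}g$. The tensor $J_b$ is the smallest element of $R_x$ for which $\nabla H_{J^\sharp}(u)=pEu$. The map $J\mapsto J^\sharp$ is affine, and its Lipschitz constant depends only on $p$ and $q$. The term $J_a$ cancels the residual force without creating a linear field on $w$.

**Lemma 5.** *(a) Let $\mathcal V$ be a random subspace of bounded dimension containing $x$ and $\nabla H(x)$. Condition on data that include $x$, $\mathcal V$, and the components of $J$ with at most one index outside $\mathcal V$. Suppose that the other components are then standard Gaussian. Suppose also that $H(x)/N$ and $|\nabla H(x)|^2/N$ converge in probability to constants, and that $x\in\mathcal T_\eta$ whp for a small $\eta=\eta(p,q)$.*

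*Then for every small $\zeta>0$ there is $J^\zeta$, differing from $J$ only in those other components, with $|J^\zeta-J^\sharp|\le C\zeta\sqrt N$ whp. Its conditional likelihood ratio with respect to $\gamma$ is whp $e^{o(N)}$. If $u$ is also given, this ratio is whp at most $(C/\zeta)^N$.*

*(b) Let $\tau\le1$ be close enough to $1$, and let $(J,x)\sim\Pi_\tau$. Then $(J^\sharp,x)$ is $o(1)$-close to $\Pi_\tau$, and $(J^\sharp,u)$ is $o(1)$-close to $\Pi_1$.*

*Proof.* (a) Given $x$, the direction $w$ is independent of $J$. Hence, up to $o(\sqrt N)$, the jump changes only the following tensors on $\mathcal V^\perp$: the tensors $J(x^{\otimes(p-k)},\cdot)$ for $k=2,\dots,p$, and the quadratic tensor $J(x^{\otimes(p-3)},g,\cdot,\cdot)$. After normalization they become a finite model with $e=e^0$, $f=0$ and $P=P^0+O(\eta)$.

Take for $J^\zeta$ the type II realization with $e=\sqrt{1-\zeta^2}\,e^0$, and apply Lemma 4. Given the hidden vector, the Gaussian log-likelihood ratio is $N(\log(1/\zeta)+O(1))$. This gives the last bound.

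(b) The first assertion follows from (a) and the transport inequality, letting $\zeta\to0$.

For $\tau=1$ the jump is Gaussian conditioning. It produces the two-point law above, which is symmetric in $x$ and $u$. For $\tau<1$, the disorder is a sample of $\Pi_1$ plus an independent term of size $O(\sigma\sqrt N)$ orthogonal to $R_x$. After the jump, this term shifts $P$ by $O(\sigma^2)$, and it adds $ff^T$ to the row covariance with $|f|=O(\sigma)$. So Lemma 4 applies to the rest at $u$. ∎

## 5. Spread points.

Now $J\sim\gamma$ is again the disorder. Let $\mathcal G\supset\sigma(J)$ be a $\sigma$-field. A random point $y\in S$ is *$(\theta,\kappa)$-spread given $\mathcal G$* if, after restriction to an event of high probability, its conditional law gives mass at most $e^{-N(\Sigma-\kappa)}$ to every ball of radius $\theta\sqrt N$. By default $\mathcal G=\sigma(J)$.

**Lemma 6.** *Every gradient method is $(\theta,5p\theta^2)$-spread, for every $\theta>0$.*

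*Proof.* Take a scheme, and rescale its output $x=Xb$ so that $b^TQb=p-2$. Apply Proposition 2 to the type I model at $t=1$. We have $\Psi_1=\Psi^\circ+\frac12b^Tqb$, where $\Psi^\circ$ contains only the degree $p$ part $\Xi^\circ$ of $\Xi$. We claim that $\Psi^\circ(\mathbf q)\le-\Sigma$.

Define

$$\mathbf h_0=\Xi^{\circ\prime}(\mathbf q)+\mathrm{diag}(bb^T,0),\qquad \mathbf h_{j+1}=\Xi^{\circ\prime}(\mathbf q(\mathbf h_j)).$$

Since $\mathbf h_1\preceq\mathbf h_0$, this sequence decreases. On the polygonal path through it, monotonicity gives $\mathbf h\succeq\Xi^{\circ\prime}(\mathbf q(\mathbf h))$. Also,

$$d\Psi^\circ=-\tfrac12\mathrm{tr}\,(\mathbf h-\Xi^{\circ\prime})\,d\mathbf q .$$

So $\Psi^\circ$ is nondecreasing along the path, and (3.3) applies to it with $k=p$.

At $\mathbf h_0$ the largest $z_i$ is at least $b^TQb=p-2$. We now show that all the $z_i$ vanish at the limit $\mathbf h$ of the sequence. Let $e_k,\hat e_k$ be the coordinate vectors that correspond to $y_k,w_k$. We argue by backward induction on $k$.

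Suppose that $\mathbf q(\mathbf h)\hat e_l=0$ for all $l>k$. Every term of $T$ that contains $y_j$ with $j\ge k$ also contains some $w_l$ with $l>k$. Therefore $\mathbf he_j=0$ for $j\ge k$. By causality, $\mathbf Q\hat e_k$ is a combination of these $e_j$. So

$$\mathbf q(\mathbf h)\hat e_k=(\mathbf Q^{-1}+\mathbf h)^{-1}\mathbf h\,\mathbf Q\hat e_k=0 .$$

It follows that $\mathbf h$ is supported on the lower right block. That block of $\mathbf Q$ is zero, so $\mathbf Q\mathbf h$ is nilpotent.

Consequently the largest $z_i$ equals $p-2$ somewhere on the path. At that point (3.3) gives $\Psi^\circ\le-s_p(p-2)=-\Sigma$. This proves the claim, and hence $D(1)\le(p-2)/2-\Sigma$.

Let $\rho_J$ be the law of $x$ given the disorder. Then $Z_1=\int e^{Y\cdot x'-|x'|^2/2}\rho_J(dx')$. Restrict this integral to the ball of radius $r\sqrt N$ around $x$, and use Jensen's inequality. Since $\xi$ is independent of the barycentre of the ball, whp

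$$\rho_J\big(B(x,r\sqrt N)\big)\le\exp\{-N(\Sigma-r^2/2-o(1))\}.$$

For a gradient method, approximate it within $\varepsilon\ll\min(\theta,1)$ and take $r=3\theta\sqrt{p-2}$. ∎

**Lemma 7.** *For every $\kappa>0$ there are $\theta,c>0$ such that a uniform point of any $J$-dependent set $A\subset\mathcal M$ with $|A|\ge e^{-cN}|\mathcal M|$ is $(\theta,\kappa)$-spread.*

*Proof.* By (F4) and (4.3), we can choose $\eta,\theta$ so that the expected number of pairs of $\mathcal M\cap\mathcal T_\eta$ within distance $2\theta\sqrt N$ is at most $e^{N(\Sigma+\kappa/8)}$. Discard the minima outside $\mathcal T_\eta$, and those with more than $e^{\kappa N/2}$ such neighbours. By (F3) and Markov's inequality, these form an exponentially small fraction of $\mathcal M$. Each ball of radius $\theta\sqrt N$ contains at most $1+e^{\kappa N/2}$ of the others. The lower bound on $|\mathcal M|$ concludes the proof. ∎

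Let $\mathcal U_{\theta,\eta}(J)$ be the set of points of $S$ within $\theta\sqrt N$ of $\mathcal T_\eta$. Let $B_v$ be the restriction of $\nabla^2H(v)-pE$ to $v^\perp$. It depends only on the rest at $v$.

Call $J$ *regular* if $\|J\|\le C\sqrt N$ and if, for all $v\in S$, the quantity $N^{-1}\log\det(B_v^2+\theta)$ is within $\theta$ of its semicircle value. Linear spectral statistics concentrate at speed $N^2$. By a net argument and (F1), irregular $J$ have probability at most $e^{-C'N}$, where $C'$ is as large as we wish if $C$ is large.

**Lemma 8.** *For fixed $v$, uniformly in the rest at $v$,*

$$\gamma\big(J\text{ regular},\ v\in\mathcal U_{\theta,\theta^2}\ \big|\ \text{rest at }v\big)\le\theta^Ne^{N(\Sigma+o_\theta(1))}.$$

*Proof.* On this event $H(v)/N=E+O(\theta)$. By Taylor's formula, the tangential gradient is $g=B_va+O(\theta^2\sqrt N)$ with $|a|\le\theta\sqrt N$. Hence

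$$|(B_v^2+\theta)^{-1/2}g|\le\theta(1+C\sqrt\theta)\sqrt N .$$

The energy, the vector $g\sim N(0,pI)$ and the rest are independent. We bound the density of $g$ by its maximum and multiply by the volume of this ellipsoid. At the edge of the semicircle, $(2N)^{-1}\log\det(B_v^2+\theta)=\frac12\log p(p-1)+\frac12+o_\theta(1)$. The resulting exponent is

$$\log\theta+1+\tfrac12\log(p-1)-\tfrac12E^2+o_\theta(1)=\log\theta+\Sigma+o_\theta(1).\qquad∎$$

The *$\theta$-smoothing* $\tilde y$ of $y$ is the radial projection of $y+\theta\xi$ on $S$, with $\xi\sim\gamma$ independent. Whp the angle between $y$ and $\tilde y$ is $\arctan\theta+o(1)$. So if $y$ is $(\theta,\kappa)$-spread given $\mathcal G$, then $\tilde y$ has whp conditional density at most

$$\theta^{-N}e^{-N(\Sigma-\kappa-\theta)}. \tag{5.1}$$

**Lemma 9.** *Suppose that $(J,y)$ is rotationally invariant in law, that $y\in\mathcal T_{\theta^2}$ whp, and that $y$ is $(\theta,\kappa)$-spread. Then $(J,\tilde y)$ is $\varepsilon$-close to $\Pi_1$, where $\varepsilon\to0$ as $\theta,\kappa\to0$.*

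*Proof.* By (5.1) and Lemma 8, the rest at $\tilde y$ has whp density at most $e^{N(\kappa+o_\theta(1))}$ given $\tilde y$. Apply Lemma 1. The gradient at $\tilde y$ is already within $C\theta\sqrt N$ of $pE\tilde y$. ∎

## 6. The transport at fixed disorder.

Lemma 9 compares two measures by changing the disorder. We now keep the disorder fixed and move the points instead.

The *reference sampler* $x^\circ(J,\omega)$ has standard Gaussian seeds $\omega=(G,W)$. It runs a suitable scheme with noise $W$ on the disorder $J_1=\tau J+\sigma G$, and then normalizes and smooths the output.

**Proposition 10.** *For every $\delta>0$ there are a reference sampler and $\kappa>0$ such that every $\theta\in(0,\kappa)$ admits $\eta>0$ with the following property. Suppose that $(J,y)$ is $\eta$-close to $\Pi_1$ and that $y$ is $(\theta,\kappa)$-spread given $\mathcal G$. Then there is $\omega\sim\gamma$, independent of $\mathcal G$, with $|y-x^\circ(J,\omega)|\le\delta\sqrt N$ whp.*

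*Proof.* Choose $q$ as in Lemma 4 with $2\sqrt{2(1-q)}<\delta/2$. Then choose $\tau<1$ as in Lemma 5(b).

By (F2) and Lemmas 6 and 9, for any $\varepsilon_0>0$ there is a scheme whose normalized and smoothed output $x$ makes $(J_1,x)$ $\varepsilon_0$-close to $\Pi_1$. We count the smoothing noise among the $y_k$, so that $x$ is a function of $X$ lying in its span. We take $\varepsilon_0$ small in terms of $q$ and $\tau$.

The map $(J_1,W)\mapsto x$ is $L_0$-Lipschitz as long as $\|J_1\|,|W|\le C\sqrt N$ and the vectors to be normalized have norm at least $\sqrt N/2$. The constant $L_0$ is independent of $N$, but it may be very large. All the remaining errors must therefore be made small *after* the scheme is fixed.

• *First step: a jump from the reference sampler.* Apply Lemma 5(a) to $(J_1,x)$, with $\mathcal V$ spanned by $X$ and $\nabla H_{J_1}(x)$. The modification changes no gradient at points of $\mathcal V$, so it leaves the run of the scheme unchanged.

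We obtain a law $\mathbb P_\zeta$ of $(J_1,W,u)$, where $J_1$ now denotes the modified tensor. Let $\mathcal L$ be its density with respect to $\gamma\otimes\gamma\otimes du$. Whp,

$$\mathcal L\le(C/\zeta)^N,\qquad \int\mathcal L(J_1,W,v)\,dv\le e^{o(N)}. \tag{6.1}$$

Adjoin $J'=\tau J_1+\sigma G'$, with $G'\sim\gamma$ independent. We claim that

$$(J',u)\text{ is }C\zeta\text{-close to }\Pi_\tau . \tag{6.2}$$

It suffices to prove $o(1)$-closeness when the exact jump $J_1^\sharp$ is used. Since the jump is Lipschitz, Lemma 5(b) at $\tau=1$ shows that $(J_1^\sharp,u)$ is $C(q)\varepsilon_0$-close to $\Pi_1$.

Moreover, up to $o(\sqrt N)$, the tensor $J_1^\sharp$ is a finite model with $K\preceq I$ in the frame spanned by $\mathcal V$ and $u$. Indeed, given this frame, the original disorder is Gaussian, conditioned on noisy or exact gradients whose observed values lie in the frame. The limiting Gram matrix is nonsingular because of the noise in (2.1), and the components inside the frame concentrate. The jump shifts these components and projects one more direction out of the rows.

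So the rest at $u$ is also a finite model, with degrees at least two. For small $\varepsilon_0$, Lemma 3 applies to it. This proves (6.2).

• *Second step: a jump from $y$.* Apply the jump to a sample of $\Pi_\tau$ at a point $u$, and call the arrival point $v$. Let $\ell(J,v,u)$ be the conditional density, given $v$, of the pair formed by $u$ and the rest of $J^\sharp$ at $v$.

Since $\sigma>0$, this rest is a nondegenerate Gaussian given $(u,v)$. Its log-likelihood ratio is a quadratic function of the vectors $J(v^{\otimes j},u^{\otimes(p-1-j)},\cdot)$, with coefficients that are smooth in the overlap. So, for regular $J$ and overlaps near $q$, moving $J$ and $v$ by $\theta\sqrt N$ changes $\log\ell$ by at most $C\theta N$.

By Lemma 5(b), we can realize this jump with $v=y$ and $|J^\sharp-J|\le2\eta\sqrt N$ whp. We draw $u$ last, from its conditional law given $(J^\sharp,y)$. The other half of Lemma 5(b) gives $J''$ with $(J'',u)\sim\Pi_\tau$ and $|J''-J|\le3\eta\sqrt N$ whp.

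Take $\eta\ll\theta^2$. Then whp $y\in\mathcal T_{\theta^2/2}(J)\subset\mathcal T_{\theta^2}(J'')$. Define

$$\mathcal D_{s}(J,u)=\int_{\mathcal U_{\theta,s}(J)}\ell(J,v,u)\,\mathbf 1\{|v\cdot u/N-q|\le2\theta\}\,dv .$$

The conditional density of $u$ is $\ell(J^\sharp,y,u)$ divided by a likelihood ratio, which is whp at least $e^{-\sqrt N}$. Replace $(J^\sharp,y)$ by $(J,\tilde y)$ and use (5.1). Given $\mathcal G$, the point $u$ then has whp density at most

$$\theta^{-N}e^{-N(\Sigma-\kappa-C\theta)}\,\mathcal D_{\theta^2/2}(J,u). \tag{6.3}$$

Now $\ell$ depends on $J$ only through the rest at $v$. So Lemma 8 bounds the integral of $\mathcal D_{\theta^2}$, over regular $J\sim\gamma$ and over $u$, by $\theta^Ne^{N(\Sigma+o_\theta(1))}$.

Let $f_\tau$ be the density of $\Pi_\tau$. Its logarithm is a quadratic function of $\nabla H(u)$, and under $\Pi_\tau$ it equals $N(c_\tau+o(1))$ whp, for a constant $c_\tau$. In particular $J''$ is whp regular. Markov's inequality under $\Pi_\tau$ gives, whp,

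$$\mathcal D_{\theta^2/2}(J,u)\le e^{C\theta N}\mathcal D_{\theta^2}(J'',u)\le\theta^Ne^{N(\Sigma+c_\tau+o_\theta(1))}.$$

Inserting this in (6.3), we find that, given $\mathcal G$, the point $u$ has whp density at most

$$e^{N(c_\tau+\kappa+o_\theta(1))}. \tag{6.4}$$

• *Third step: the seeds.* Take $\eta\le\zeta$. By (6.2), there is $J'$ such that $(J',u)$ has its law under $\mathbb P_\zeta$ and $|J'-J|\le C\zeta\sqrt N$ whp. Draw $(J_1,W)$ from $\mathbb P_\zeta$ given $(J',u)$.

Let $\mathcal K_J$ be the law of $(\tau J+\sigma G,W)$ for standard seeds. The Gaussian kernel is reversible. So the density of our draw with respect to $\mathcal K_{J'}$ is $\mathcal L(J_1,W,u)/f(J',u)$, where $f$ is the density of $(J',u)$. Whp,

$$f(J',u)\ge e^{-\sqrt N}f_\tau(J',u)\ge e^{N(c_\tau-C\zeta)}.$$

Next we compare $\mathcal K_{J'}$ with $\mathcal K_J$. The event $d\mathcal K_{J'}/d\mathcal K_J>e^{\sqrt\zeta N}$ has $\mathcal K_{J'}$-probability at most $e^{-cN/\zeta}$. By the first bound in (6.1), it is negligible for our draw when $\zeta$ is small.

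We integrate over $u$, using (6.4) and the second bound in (6.1). Given $\mathcal G$, the pair $(J_1,W)$ has whp density at most $e^{\kappa'N}$ with respect to $\mathcal K_J$, where

$$\kappa'=\kappa+o_\theta(1)+C\sqrt\zeta .$$

Apply Lemma 1 conditionally on $\mathcal G$. It gives standard seeds $\omega$, independent of $\mathcal G$, within $3\sqrt{\kappa'N}$ of $((J_1-\tau J)/\sigma,W)$ whp.

Both $x(J_1,W)$ and $y$ have overlap $q+o(1)$ with $u$. Hence whp

$$|y-x^\circ(J,\omega)|\le\big(2\sqrt{2(1-q)}+3L_0\sqrt{\kappa'}+o(1)\big)\sqrt N .$$

This is below $\delta\sqrt N$ when $\zeta$ and $\kappa$ are small. ∎

**Proof of Theorems 1 and 2.** Take $\kappa$ from Proposition 10. Let $y$ be either a gradient method, or a uniform point of a set $A\subset\mathcal M$ of relative size at least $e^{-cN}$. By Lemmas 6 and 7, we can choose $\theta<\kappa$ and $c$ so that $y$ is $(2\theta,\kappa)$-spread. Let $\eta_1$ be the corresponding tolerance in Proposition 10.

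Choose $\kappa_0$ and $\theta_0\le\min(\theta,\delta)$ so small that Lemma 9 gives $\eta_1$-closeness. After reducing $\theta_0$ and $c$, the point $y$ is also $(\theta_0,\kappa_0)$-spread. We need $y\in\mathcal T_{\theta_0^2}$ whp. For gradient methods this is the hypothesis of Theorem 1, with $\eta=\theta_0^2$. For minima it follows from (F3) when $c$ is small.

Rotate $(J,y)$ by an independent Haar rotation, and include this rotation in $\mathcal G$. Lemma 9 and Proposition 10 apply to the $\theta_0$-smoothing of $y$. The reference sampler is covariant under rotations, so we can undo the rotation. Thus, given $J$, every such $y$ can be coupled with the *same* reference sampler at distance $2\delta\sqrt N$ whp.

Gluing two of these couplings, and renaming $\delta$, proves Theorem 1. Its last assertion follows from (F2). Theorem 2(a) follows by choosing, for each $J$, the worst set $A$.

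For Theorem 2(b), run the reference sampler on the two disorders with the same seeds. It is locally Lipschitz in the injective norm, and the two disorders differ in that norm by at most $C\sqrt{(1-\rho)N}$ whp. So the two outputs are close when $\rho$ is near $1$, and gluing gives the claim. ∎

## 7. Conclusions and open questions.

In the pure model, the law of the configuration reached at the threshold does not depend on the gradient method that led there, up to a small displacement. It is the flat measure on the minima of the given sample. The geometrical reason is the continuous overlap distribution found in [1]. The fifth order term (4.3) decides the sign of $F_0$ near $r=1$, and so it allows jumps of arbitrarily small length.

The limit $N\to\infty$ is always taken first, and we obtain no useful relation between $\delta$ and the time. For noiseless gradient flow, Theorem 1 applies once the flow is known to reach $\mathcal T_\eta$, which we do not prove here.

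It would be natural to extend the result to TAP states at every temperature below the dynamical transition, and to find the true rate of convergence in transport distance. Mixed models keep a memory of the initial condition, according to the numerical evidence [9]. For them, even the measure that should replace the flat one is unclear.
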